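# Logarithmic Generalization Bias of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

Information criteria predict that the generalization bias of a model trained on $P$ samples is a constant divided by $P$. We show that this fails below the critical temperature when gaussian data are fitted by a gaussian mixture of fixed kernel width, with at least $P$ equally weighted components or with a free mixing distribution. At a fixed noncritical temperature where the symmetry is broken along $m\ge1$ principal axes, the bias is asymptotic to an explicit constant times $(\log P)^m/P$. When all axes are broken, we obtain the Kullback-Leibler and Hellinger risks of the nonparametric maximum likelihood estimator with their exact constants. If the data have further independent, light-tailed coordinates whose own optimal mixture has $K$ nondegenerate clusters, the bias is multiplied by $K$. We use this rule to construct targets whose bias falls by an arbitrarily large factor when the temperature is lowered slightly.

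## 1 Introduction

The generalization bias is the amount by which the training likelihood overstates the test likelihood. For a regular model it is asymptotically $h_{\rm NIC}/P$, where the constant $h_{\rm NIC}$ is read as an effective number of parameters (Murata, Yoshizawa, & Amari, 1994).

Akaho and Kappen (2000) examined this constant for a mixture of $h$ gaussians whose common variance acts as a temperature. At a symmetry breaking point (SBP), coincident centers separate (Rose, Gurewitz, & Fox, 1990). For symmetric one-dimensional targets with fourth cumulant $\kappa_4\neq0$, they argued that the bias decreases just below the first SBP, and they expected the same in higher dimensions. The bias for $\kappa_4=0$ was left to a simulation, with a gaussian target and $h=P$.

In this article we determine the leading term of the bias for a gaussian target, in any dimension and for all $h\ge P$. It shows that their analysis has no extension to this case: below the critical temperature, no finite constant can take the place of $h_{\rm NIC}$.

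The closest results concern the nonparametric maximum likelihood estimator (NPMLE), which corresponds to $h=\infty$. For subgaussian mixing distributions in dimension $d$, its squared Hellinger risk was bounded by $O((\log P)^{d+1}/P)$ (Zhang, 2009; Saha & Guntuboyina, 2020). This was recently improved to $O((\log P)^d/P)$ (Hundrieser & Manole, 2026; Wang & Li, 2026), which matches the minimax lower bound (Kim, 2014; Kim & Guntuboyina, 2022). These results determine the worst case over a class up to constants. For bounded centers, Zhang and Volgushev (2026) proved that the likelihood ratio statistic diverges exactly when the mixing distribution is not finitely supported.

We treat fewer mixing distributions, but we obtain the risk and the mean likelihood ratio at the given target, with exact constants, and we allow the model to be misspecified. To our knowledge, these constants were not known even in one dimension.

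In section 2, we define the model and the targets. In section 3, we state the law for the bias and explain its origin. In section 4, we apply it to the question of monotonicity. The proofs are in the appendixes.

## 2 Mixture Model and Target Distribution

The model on $\mathbb R^d$ at inverse temperature $\beta$ is

$$p(z)=\frac1h\sum_{i=1}^h\phi_\beta(z-\omega_i),\qquad \phi_\beta(z)=(\beta/\pi)^{d/2}e^{-\beta|z|^2}.\tag{2.1}$$

We use the same symbol $\phi_\beta$ in every dimension. For $h=\infty$, the average is replaced by an integral over an arbitrary probability distribution of centers.

Let $\langle\cdot\rangle$ denote the average over the target, and $\mathbb E$ the average over independent training samples $z_1,\dots,z_P$. Put

$$R_{\rm emp}(p)=\frac1P\sum_{i=1}^P\log p(z_i),\qquad R_{\exp}(p)=\langle\log p\rangle .$$

The maximum likelihood (ML) solution $\hat p$ is any measurably chosen global maximizer of $R_{\rm emp}$. Its generalization bias is

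$$b_P(\beta)=\mathbb E[R_{\rm emp}(\hat p)-R_{\exp}(\hat p)].$$

We write $z=(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$, with $1\le m\le d$.

**Assumption.** *Under the target, $x$ and $y$ are independent. The density $q$ of $x$ is gaussian with covariance eigenvalues $\lambda_1,\dots,\lambda_m$, and $\beta>\beta_j\equiv1/(2\lambda_j)$ for all $j\le m$. The distribution $r$ of $y$ satisfies the following conditions.*

1. *$\langle e^{\beta'|y|^2}\rangle<\infty$ for some $\beta'>\beta$.*
2. *There are a mixture $p_0(y)=\sum_{a=1}^K\pi_a\phi_\beta(y-v_a)$ with positive weights and a constant $c>0$ such that, for all $v$,*
$$D(v)\equiv\Big\langle\frac{\phi_\beta(y-v)}{p_0(y)}\Big\rangle\le1-c\,\delta(v)^2,\qquad\delta(v)\equiv\min\{1,\min_a|v-v_a|\}.$$
3. *The $K$ kernels $\phi_\beta(\cdot-v_a)$ are linearly independent in $L^2(r)$.*

*If $m=d$, there is no $y$, and we put $K=1$ and $p_0=1$.*

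The inequality $D\le1$ is the usual condition for $p_0$ to be the best mixture for $r$ (Lindsay, 1983). Since $\sum_a\pi_aD(v_a)=1$, it forces $D(v_a)=1$. Condition 2 adds that these are the only global maxima of $D$ and that they are nondegenerate. Condition 3 holds for distinct $v_a$ whenever $r$ has a density.

The best mixture for the whole target is then $p^*(x,y)=q(x)p_0(y)$. Its centers fill $K$ parallel sheets, with a gaussian density on each.

## 3 Generalization Bias Below the SBP

Define

$$N=N(\beta,P)\equiv\frac{(\log P)^m}{m!\,\prod_{j=1}^m\operatorname{arcosh}\dfrac{\beta}{\beta-\beta_j}}.\tag{3.1}$$

**Proposition 1.** *Fix $\beta$ and a target satisfying the assumption. As $P\to\infty$, uniformly in $P\le h\le\infty$,*

$$\mathbb E[R_{\rm emp}(\hat p)-R_{\rm emp}(p^*)]\sim\frac{KN}{2P},\qquad\mathbb E[R_{\exp}(p^*)-R_{\exp}(\hat p)]\sim\frac{KN}{2P},\tag{3.2}$$

*and therefore*

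$$b_P(\beta)\sim\frac{KN}{P}.\tag{3.3}$$

*If $m=d$, the second quantity in equation 3.2 is the Kullback-Leibler risk, and $\mathbb E\int(\sqrt{\hat p}-\sqrt q)^2\sim N/(4P)$.*

The proof is given in appendixes A and B.

The number $N$ can be understood as a count of modes. Modulate the density of centers on one sheet by a Hermite function with multi-index $k$ and bounded amplitude. The mixture then changes by about $e^{-\theta\cdot k}$, where $\cosh2\theta_j=\beta/(\beta-\beta_j)$. The mode can follow the sampling noise if this exceeds $P^{-1/2}$, and about $N$ indices qualify on each sheet. Such perturbations of a gaussian mixing density were used for minimax lower bounds by Kim (2014) and Polyanskiy and Wu (2021).

The main difficulty is the converse. The ML solution is not a bounded modulation of a gaussian density, and it may put far more mass in the tails. Lemma 1 shows that positivity alone, together with a good fit, limits this mass sharply enough to leave only $o(N)$ further directions. It tests the mixing distribution against squares of polynomials, as in the Chebyshev-Markov-Stieltjes inequalities (Szegő, 1975). The new point is that the generating function of these squares has the same exponent as the Chernoff bound for the omitted modes.

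## 4 Dependence on Temperature

### 4.1 The Gaussian Target

**Proposition 2.** *Let the target be gaussian on $\mathbb R^d$ with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Put $\beta_j=1/(2\lambda_j)$ and $\beta_{d+1}=\infty$. If $\beta_m<\beta<\beta_{m+1}$ with $m\ge1$, and $P\le h\le\infty$, then $b_P(\beta)\sim N/P$. In particular, for $d=1$ and fixed $\beta>\beta_c=1/(2\lambda_1)$,*

$$b_P(\beta)\sim\frac{\log P}{P\,\operatorname{arcosh}\{\beta/(\beta-\beta_c)\}}.\tag{4.1}$$

To see this, let $y$ consist of the last $d-m$ centered principal components, and take $p_0=\phi_\beta$. Then

$$D(v)=\exp\Big\{-\beta\sum_{j>m}(1-\beta/\beta_j)v_j^2\Big\},$$

so the assumption holds with $K=1$.

Thus each broken axis contributes one factor of $\log P$. Between the SBPs, the coefficient is strictly increasing in $\beta$.

### 4.2 Targets with Clusters

For a fixed factor $q$, the function $N$ increases with $\beta$. The leading term of the bias can therefore fall only if clusters disappear. It rises at a split, and it can fall by any factor:

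**Proposition 3.** *Let $d=2$, $m=1$, and $P\le h\le\infty$.*

1. *Let $y=\pm1$ with equal probabilities, and let $\lambda_1>1$. If $\beta_1<\beta_-<1/2<\beta_+$, then*
$$\lim_{P\to\infty}b_P(\beta_+)/b_P(\beta_-)>2.$$
2. *Let $\lambda_1=1$. For every $\epsilon>0$ there is a finitely supported $r$ such that*
$$\lim_{P\to\infty}b_P(1+\epsilon)/b_P(1)<\epsilon .$$

The proof is given in appendix C.

The distribution of $y$ in part 1 is the two-point example for which Akaho and Kappen (2000) computed a negative slope of $h_{\rm NIC}$ at $\beta=1/2$. After a wider gaussian coordinate is added, the same two-way split doubles the leading term of the bias.

## 5 Conclusion

For the targets considered here and $h\ge P$, the effective number of parameters is the number of clusters times the mode count in equation 3.1. To first order it does not depend on $h$. Half of the bias is a gain on the training set, and half is a loss on the test set.

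These are limits at fixed temperature. They do not cover the SBPs themselves, temperature windows that shrink with $P$, or $h<P$. Since the expansion parameter is $\log P$, convergence may be slow.

## Appendix A: Two Approximation Lemmas

By a change of coordinates, we assume $\beta=1/2$ and that $q$ is centered with covariance $\operatorname{diag}(s_j)$, where $s_j=\beta/\beta_j>1$. We write $\phi=\phi_{1/2}$ and $L=\frac12\log P$, and take $P$ large. The positive constants $C,c$ may change from line to line and never depend on $P$ or $h$.

Let $\Omega\subset\mathbb R^d$ and $\Omega_0\subset\mathbb R^m$ be the closed centered balls of radius $C_0\sqrt L$. The constant $C_0$ is fixed in appendix B. The norm $\|\cdot\|_2$ refers to Lebesgue measure on $\mathbb R^m$.

Let $\gamma$ be the centered gaussian density with covariance $\operatorname{diag}(s_j-1)$, so that $q=\gamma*\phi$. Put

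$$F_w(x)=\phi(x-w)/\sqrt{q(x)}.$$

The orthonormal Hermite functions satisfy $|\psi_k|\le1$ (Indritz, 1961) and Mehler's formula (Szegő, 1975),

$$\sum_{k\ge0}e^{-\theta k}\psi_k(\xi)\psi_k(\eta)=\frac1{\sqrt{\pi(1-e^{-2\theta})}}\exp\Big\{-\frac{(\xi^2+\eta^2)\cosh\theta-2\xi\eta}{2\sinh\theta}\Big\}.\tag{A.1}$$

For a multi-index $k$, $\psi_k$ denotes the product over coordinates. Set

$$\tanh\theta_j=\frac1{\sqrt{2s_j-1}},\qquad\xi_j=\frac{x_j}{\sqrt{2s_j\tanh\theta_j}},\qquad\eta_j=w_j\sqrt{\frac{s_j\tanh\theta_j}{s_j-1}}.$$

Comparing exponents with equation A.1 gives

$$\gamma(w)F_w=c_*\sum_ke^{-\theta\cdot k}\psi_k(\eta)\Psi_k,\tag{A.2}$$

where $c_*>0$ and the functions $\Psi_k(x)\propto\psi_k(\xi)$ form an orthonormal basis. Consequently, for a constant $c_*'$,

$$\Psi_k=c_*'e^{\theta\cdot k}\int\psi_k(\eta)\gamma(w)F_w\,dw.\tag{A.3}$$

Let $E_t=\operatorname{span}\{\Psi_k:\theta\cdot k\le t\}$. Since $\cosh2\theta_j=s_j/(s_j-1)$, counting lattice points in a simplex gives $\dim E_{L+o(L)}\sim N$.

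**Lemma 1.** *There is a Borel partition $\Omega_0=I\cup O$ with the following property. Let $\mu$ be a finite positive measure on $\Omega_0$ such that $\|\int F_w\,d\mu-\pi_0\sqrt q\|_2\le e^{\sqrt L-L}$ for some $\pi_0\in[0,1]$. Then*

$$\int_I\operatorname{dist}_2(F_w,E_{L+L^{5/6}})\,d\mu\le e^{-L-\sqrt L},\qquad\int_O\|F_w\|_2\,d\mu\le e^{C\sqrt L-L}.$$

*Proof. Step 1: squares.* For a multi-index $n$, put $\Gamma_n(w)=\psi_n(\eta/\sqrt2)^2$. This is $e^{-|\eta|^2/2}$ times a polynomial of multidegree $2n$. Hence

$$\Gamma_n=\sum_{k\le2n}a_{nk}\psi_k(\eta),\qquad\sum_ka_{nk}^2=\int\psi_n(\eta/\sqrt2)^4d\eta\le C.$$

The function $c_*^{-1}\sum_ka_{nk}e^{\theta\cdot k}\Psi_k$ has norm at most $Ce^{2\theta\cdot n}$. Its inner product with $F_w$ is $\Gamma_n(w)/\gamma(w)$. Its inner product with $\sqrt q=\int\gamma F_w\,dw$ is $\int\Gamma_n\,dw\le C$. The hypothesis therefore gives

$$\int\frac{\Gamma_n}\gamma\,d\mu\le C+Ce^{2\theta\cdot n+\sqrt L-L}.$$

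Summing over $O(L^{2m})$ indices, we obtain

$$\int\frac M\gamma\,d\mu\le e^{2\sqrt L},\qquad M(w)\equiv\sum_{2\theta\cdot n\le L^2}\min\{1,e^{L-2\theta\cdot n}\}\,\Gamma_n(w).\tag{A.4}$$

*Step 2: a lower bound on $M$.* By equation A.1,

$$\Sigma_w(t)\equiv\sum_ne^{-2t\theta\cdot n}\Gamma_n(w)=\prod_j\frac{\exp\{-\frac12\eta_j^2\tanh(t\theta_j)\}}{\sqrt{\pi(1-e^{-4t\theta_j})}}.$$

Let $\Phi_w(t)=tL+\log\Sigma_w(t)$ on $[L^{-1/2},1]$, and let $t_w$ be its smallest minimizer. The product formula gives $|\Phi_w'|+|\Phi_w''|\le CL$ for $w\in\Omega_0$.

Take $t=t_w$. Draw $n$ with probability $e^{-2t\theta\cdot n}\Gamma_n(w)/\Sigma_w(t)$, and put $Y=2\theta\cdot n$. Then $Y$ has mean $L-\Phi_w'(t)$ and variance $\Phi_w''(t)$, and

$$M(w)=e^{\Phi_w(t)}\,\mathrm E\big[\min\{e^{t(Y-L)},e^{-(1-t)(Y-L)}\};\ Y\le L^2\big].$$

With probability at least $1/2$, $Y$ is within $C\sqrt L$ of its mean, and hence below $L^2$. On this event the minimum is at least $e^{-C\sqrt L}$, as three cases show:

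- If $t$ is interior, the mean equals $L$.
- If $t=1$, the mean is at least $L$ and the second term equals 1.
- If $t=L^{-1/2}$, the mean is at most $L$ and the first term is at least $e^{-\sqrt L}$.

Since $\mu$ is positive, equation A.4 yields

$$\int\frac{e^{\Phi_w(t_w)}}{\gamma(w)}\,d\mu\le e^{C\sqrt L}.\tag{A.5}$$

*Step 3: the omitted modes.* Equation A.1 also gives $\sum_ke^{-2t\theta\cdot k}\psi_k(\eta)^2\le C\Sigma_w(t)^2$. By equation A.2, for $L^{-1/2}\le t\le1$,

$$\gamma(w)\operatorname{dist}_2(F_w,E_{L+L^{5/6}})\le Ce^{-L-(1-t)L^{5/6}+\Phi_w(t)},\qquad\gamma(w)\|F_w\|_2\le Ce^{-L+\Phi_w(1)}.$$

Let $I=\{w\in\Omega_0:t_w\le1-L^{-1/4}\}$. On $I$, take $t=t_w$ and apply equation A.5. The first claim follows because $(1-t_w)L^{5/6}\ge L^{7/12}$.

On $O$, either $t_w=1$ or $\Phi_w'(t_w)=0$. Hence

$$\Phi_w(1)\le\Phi_w(t_w)+CL(1-t_w)^2\le\Phi_w(t_w)+C\sqrt L,$$

and equation A.5 gives the second claim. ∎

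**Lemma 2.** *Let $B_0\subset\Omega_0$ be nonempty, compact, and convex. There is a function space $U$ of dimension $O(L^{5m/6})$ such that every $F_w$ with $w\in\Omega_0$ is within $e^{-L^{2/3}}\max_{B_0}F_w$ of $U$, uniformly on $B_0$.*

*Proof.* Cover $\Omega_0$ by $O(L^{m/6})$ balls of radius $t=L^{1/3}$. Let $w$ lie in the ball with center $w_0$, and let $x_0$ maximize $F_{w_0}$ on $B_0$. Then

$$F_w(x)=F_w(x_0)\,\frac{F_{w_0}(x)}{F_{w_0}(x_0)}\,e^{(w-w_0)\cdot(x-x_0)}.$$

The Hessian of $\log F_{w_0}$ has eigenvalues at most $-1/2$, so the ratio is at most $e^{-|x-x_0|^2/4}$ on $B_0$. Truncating the last factor at degree $n=\lceil8t^2\rceil$ changes it by at most $2^{-n}e^{2t|x-x_0|}$. The total error is at most

$$2^{-n}e^{4t^2}F_w(x_0)\le e^{-t^2}F_w(x_0).$$

Each ball contributes $O(L^{2m/3})$ dimensions. ∎

## Appendix B: Proof of Proposition 1

Put

$$f_w(x)=\frac{\phi(x-w)}{q(x)},\qquad g_v(y)=\frac{\phi(y-v)}{p_0(y)},\qquad g_a=g_{v_a},\qquad G=\frac1{p_0}.$$

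Then $\sum_a\pi_ag_a=1$, so each $g_a$ is bounded. Also $G\ge1$ and $\log G=|y|^2/2+O(1+|y|)$. By condition 1, $\langle G^\alpha\rangle<\infty$ for some $\alpha>1$.

For a distribution $\nu$ of centers $(w,v)$, the ratio of its mixture to $p^*$ is $\rho=\int f_wg_v\,d\nu$. Define

$$\ell=\sum_i\log\rho(z_i),\qquad\mathcal R=-\langle\log\rho\rangle,\qquad H=\langle(\sqrt\rho-1)^2\rangle,\qquad\Delta=1-\langle\rho\rangle.$$

We have

$$\Delta=\int(1-D)\,d\nu\ge c\int\delta^2d\nu,\qquad\mathcal R=\Delta+\langle\rho-1-\log\rho\rangle\ge H.\tag{B.1}$$

At the ML solution $\hat\nu$, we will show that $\mathbb E\ell$, $P\,\mathbb E\mathcal R$, and $2P\,\mathbb EH$ all equal $KN/2+o(N)$. This proves the proposition, because $\mathbb ER_{\rm emp}(p^*)=R_{\exp}(p^*)$.

### B.1 Tools

Write $\|u\|^2=\langle u^2\rangle$ and $\mathbb Gu=P^{-1/2}\sum_i(u(z_i)-\langle u\rangle)$. For a finite-dimensional space $V$, define $Z_V\in V$ by $\langle Z_Vu\rangle=\mathbb Gu$ for all $u\in V$. Then $\mathbb E\|Z_V\|^2\le\dim V$, with equality if all elements of $V$ have mean zero.

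For independent $X_i\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ gives the standard bound

$$\Pr\Big\{\sum_i(X_i-\mathrm EX_i)\le-t\Big\}\le\exp\Big\{-\frac{t^2}{2\sum_i\mathrm EX_i^2}\Big\}.\tag{B.2}$$

We also use the likelihood ratio argument of Wong and Shen (1995). For a set $\mathcal A$, put

$$\ell_{\mathcal A}=\sum_{z_i\in\mathcal A}\log\rho(z_i)-P\langle(\rho-1)1_{\mathcal A}\rangle.$$

Suppose that a class of functions $\log\rho$ has a uniform $\tau$-net on $\mathcal A$ of size $e^{n_0}$, with $\tau\le1$. Then, with probability at least $1-e^{-t}$, the whole class satisfies

$$\ell_{\mathcal A}\le-P\langle(\sqrt\rho-1)^21_{\mathcal A}\rangle+2n_0+2t+\tau\,\#\{z_i\in\mathcal A\}+2\tau P\langle\sqrt\rho\,1_{\mathcal A}\rangle.\tag{B.3}$$

Indeed, $\mathbb E\prod_{z_i\in\mathcal A}\sqrt{\rho(z_i)}\le\exp\{P\langle(\sqrt\rho-1)1_{\mathcal A}\rangle\}$. Apply Markov's inequality on the net, and use $2(\sqrt\rho-1)=\rho-1-(\sqrt\rho-1)^2$.

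### B.2 A Rough Bound

Let $\nu^*$ be the mixing distribution of $p^*$. It has density $\pi_a\gamma$ on the sheet $v=v_a$. Choose $C_0$ so that

$$\langle(1+|z|^4)1_{\Omega^c}\rangle\le P^{-7},\qquad\nu^*(\Omega^c)\le1/P,\qquad\{G\le P^2q\}\subset\Omega.$$

Let $\mathcal M$ be the set of probability distributions on $\Omega$. Projecting an outside center onto the convex hull of the samples increases its kernel at every sample. Hence $\hat\nu$ is carried by that hull, and $\hat\nu\in\mathcal M$ if all samples lie in $\Omega$.

On $\mathcal M$ we have $|\log\rho|\le C(L+|z|^2)$. It follows that

$$\mathcal R\le\Delta+CLH+C/P,\qquad\langle\log^2\rho\rangle\le CL^2H+C/P.\tag{B.4}$$

For $z,\omega\in\Omega$, expand $e^{z\cdot\omega}$ to degree $CL$, as in Ghosal and van der Vaart (2001). This gives a space $U^+$ of dimension $O(L^d)$ that approximates every $\rho$ uniformly on $\Omega$, to any prescribed power of $1/P$. Since $P^{-C}\le\rho\le P^C$ there, a volume argument shows that any subclass of $\mathcal M$ contains a $P^{-2}$-net for $\log\rho$ with $n_0=O(L^{d+1})$.

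Apply equation B.3 on $\Omega$, and use $\rho-1\ge(\sqrt\rho-1)^2-2$ on $\Omega^c$. With probability $1-O(P^{-6})$, all samples lie in $\Omega$ and

$$\ell\le CL^{d+1}-P(\Delta+H)\quad\text{on }\mathcal M.\tag{B.5}$$

Next we construct a nonrandom competitor $\nu_0\in\mathcal M$ that belongs to the model. A gaussian integral gives

$$\chi(x)\equiv\int f_w(x)^2\gamma(w)\,dw=C\exp\sum_j\frac{(s_j-1)x_j^2}{s_j(2s_j-1)}\le Cq(x)^{c-1},\tag{B.6}$$

so $\langle\chi\rangle<\infty$. Conditioning $\nu^*$ on $\Omega$ gives a ratio $\rho$ with $\langle|\rho-1|\rangle\le2/P$. For $h=\infty$ this is our competitor.

For finite $h$, draw $h$ centers from the conditioned distribution. Some draw has a ratio $\rho'$ with $\langle(\rho'-\rho)^2\rangle\le C\langle\chi\rangle/h$. Moreover,

$$(\sqrt{\rho'}-1)^2\le4(\rho'-\rho)^2+2|\rho-1|.$$

In both cases $\nu_0$ has $\Delta=0$ and $H\le C/P$. By equation B.4, $\mathbb E\ell(\nu_0)^2\le CL^2$.

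Now combine $\ell(\hat\nu)\ge\ell(\nu_0)$ with equations B.4 and B.5. On the exceptional event, use $|\ell|+P\mathcal R\le CP(1+\max_i|z_i|^2)$. This gives

$$\mathbb E[\ell(\hat\nu)^2+P^2\mathcal R(\hat\nu)^2]\le CL^{2d+4}.$$

Events of probability $O(L^{-2d-4})$ therefore contribute $O(1)$ to the three means that we seek. We call them *negligible*. By Chebyshev's inequality and equation B.5, outside a negligible event,

$$\hat\nu\in\mathcal M_0\equiv\{\nu\in\mathcal M:\Delta+H\le L^{d+4}/P\}.$$

Finally, define

$$T=\{(x,y):G(y)^\alpha\le PL^{3d+4}q(x)\}\subset\Omega.$$

Markov's inequality in $y$ gives

$$P\langle1_{T^c}\rangle\le\int\min\{Pq,CL^{-3d-4}\}\,dx\le CL^{-2d-4}.\tag{B.7}$$

Thus all samples lie in $T$ outside a negligible event.

### B.3 Lower Bound on the Training Gain

Let $V_0$ consist of the mean-zero functions in the span of $q^{-1/2}\Psi_kg_a$, where $\theta\cdot k\le L-\sqrt L$ and $a\le K$. By condition 3, $\dim V_0\sim KN$, and the coefficient vector of $u\in V_0$ has length at most $C\|u\|$. By equation A.3 and $\int f_w\gamma\,dw=1$,

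$$u=\sum_a\pi_ag_a\int f_w\,\sigma_a(w)\gamma(w)\,dw,\qquad\sup|u|\le\max_a\sup|\sigma_a|\le\sqrt P\,e^{-\sqrt L/2}\|u\|.\tag{B.8}$$

Apply this bound to an orthonormal basis of $V_0$. It gives $\mathbb E\|Z_{V_0}\|^4\le4(\dim V_0)^2$. It also shows that the empirical Gram matrix differs from the identity by at most $(\dim V_0)^2e^{-\sqrt L}$ in mean squared Frobenius norm.

Outside a negligible event, therefore, this matrix is within $1/L$ of the identity and $\|Z_{V_0}\|\le L^C$. Take $u=Z_{V_0}/\sqrt P$. Then $\sup|\sigma_a|=o(1)$, so the densities $\pi_a(1+\sigma_a)\gamma$ on the sheets define a positive measure $\nu$ with $\rho=1+u$. Its mass is $\langle\rho\rangle=1$, because $D(v_a)=1$. Expanding the logarithm gives

$$\ell(\nu)\ge(\tfrac12-o(1))\|Z_{V_0}\|^2.$$

For finite $h$, fix samples in $T$ and draw $h$ centers from $\nu$. Let $X_i$ be the ratio at $z_i$ of the resulting mixture to the mixture of $\nu$. It is an average of $h$ independent nonnegative variables with mean 1 and second moment at most $C\chi(x_i)$.

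Equation B.6 gives $\chi\le P^{1-c}$ on $T$. By equation B.2, all $X_i\ge1/2$ except with probability $Pe^{-cP^c}$. In that case

$$\sum_i\log X_i\ge\Xi\equiv\sum_i\{(X_i-1)-(X_i-1)^2\}.$$

The variable $\Xi$ is at most $P/4$, and its mean is at least $-Ch^{-1}\sum_i\chi(x_i)$. Hence some draw has

$$\sum_i\log X_i\ge-C-\frac CP\sum_i\chi(x_i).$$

This loss has bounded mean over training sets. Using the fourth moment of $\|Z_{V_0}\|$ to restore the negligible events, we conclude that

$$\mathbb E\ell(\hat\nu)\ge KN/2-o(N).\tag{B.9}$$

### B.4 Estimates on the Core

Let $A$ be a large constant, to be fixed in section B.6. Divide $T$ into a core $B$ and a shell $S$:

$$B_0=\{x:Pq(x)\ge L^A\},\qquad B=T\cap\{x\in B_0\},\qquad S=T\setminus B.$$

We write $X\preceq Y$ if $X\le L^CY$ for large $P$. Until $A$ is fixed, the constants $C,c$ do not depend on it. Sections B.4 and B.5 are deterministic and hold uniformly over $\nu\in\mathcal M_0$.

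Put $\bar\rho=\int f_w\,d\nu$ and $\tilde\rho=\int f_wD(v)\,d\nu=\int\rho\,dr$. The triangle inequality in $L^2(r)$ gives $\int q(\sqrt{\tilde\rho}-1)^2\le H$.

The functions $\log q$ and $\log f_w$ are $C\sqrt L$-Lipschitz on $2\Omega_0$, and so are the logarithms of positive mixtures of the $f_w$. If $\tilde\rho(x)>8$ at some $x\in\Omega_0$, integration over a ball of radius $c/\sqrt L$ therefore gives $q(x)\tilde\rho(x)\preceq1/P$. Since $\bar\rho-\tilde\rho\le\Delta/q$,

$$\bar\rho\le8+L^C/(Pq)\ \text{ on }\Omega_0,\qquad\bar\rho\le9\ \text{ on }B_0.\tag{B.10}$$

Partition the values of $v$ into cells $\mathcal C_a$ according to the nearest $v_a$, and define

$$u_a=\int_{v\in\mathcal C_a}f_w\,d\nu-\pi_a,\qquad\zeta_a=\int_{v\in\mathcal C_a,\,|v-v_a|\le1}(v-v_a)f_w\,d\nu,\qquad\kappa=\int\delta(v)^2f_w\,d\nu.$$

The function $g_v$ and its first two derivatives in $v$ are bounded by $CG$. Taylor's formula gives

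$$\rho-1=\sum_au_ag_a+\sum_a\zeta_a\cdot(y-v_a)g_a+\varepsilon,\qquad|\varepsilon|\le CG\kappa.\tag{B.11}$$

By equation B.1, $q\kappa\preceq1/P$ pointwise and $\langle G\kappa\rangle\preceq1/P$. On $B$ we have $G\kappa\preceq(Pq)^{1/\alpha-1}\le L^{-cA}$. Thus

$$\sup_B|\varepsilon|\preceq L^{-cA},\qquad\|\varepsilon1_B\|^2\preceq L^{-cA}/P.\tag{B.12}$$

On $B_0$, the Cauchy-Schwarz inequality gives $|\zeta_a|^2\le9\kappa$. On $B$, the second sum in equation B.11 therefore has supremum $\preceq L^{-A/2}$ and squared norm $\preceq1/P$. In particular, $\rho\le C$ on $B$.

From now on, put $u=(\rho-1)1_B$. Then $\|u\|^2\le CH\preceq1/P$.

For $x\in B_0$, the section of $B$ at $x$ contains $\{G^\alpha\le L\}$. By condition 3, the Gram matrices of the $g_a$ on these sections are uniformly positive definite. Equation B.11 now gives

$$\int_{B_0}qu_a^2\,dx\preceq1/P.\tag{B.13}$$

On the ellipsoid $B_0$, the function $u_a$ is bounded and $C\sqrt L$-Lipschitz, and $q\ge L^A/P$. Integrate over the part in $B_0$ of a ball of radius $c|u_a(x)|/\sqrt L$ around $x$. This gives $|u_a(x)|^{m+2}\preceq L^{-A}$. Altogether,

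$$\sup|u|+\max_a\sup_{B_0}|u_a|\preceq L^{-cA},\qquad P\|u\|^2\preceq1.\tag{B.14}$$

### B.5 The Dimension of the Fit

We construct a nonrandom space $V$ such that

$$\dim V\le KN+o(N),\qquad\sqrt P\,\operatorname{dist}(u,V)\preceq L^{-cA}.\tag{B.15}$$

Any $\mathcal A\subset B_0$ has an $L^{-1/2}$-net of size $O(L^m)$, and $\log F_w$ is $C\sqrt L$-Lipschitz on $B_0$. For a positive measure $\mu$ on $\Omega_0$, it follows that

$$\int\sup_{\mathcal A}F_w\,d\mu\preceq\sup_{\mathcal A}\int F_w\,d\mu.\tag{B.16}$$

Let $\nu_a$ be the $w$-marginal of the restriction of $\nu$ to $v\in\mathcal C_a$, so that

$$\sqrt q\,u_a=\int F_w\,d\nu_a-\pi_a\sqrt q.$$

Put $F_w^\partial=\max_{\partial B_0}F_w$. Equations B.10 and B.16 give $\int F_w^\partial\,d\nu_a\preceq L^{A/2}e^{-L}$.

Each $F_w$ is a multiple of a translate of one fixed gaussian. Write $\nu_a=\nu_a'+\nu_a''$, where $\nu_a'$ carries those $w$ for which the peak of $F_w$ lies in $B_0$. The function $F_w$ increases along segments toward its peak. Hence $F_w\le F_w^\partial$ outside $B_0$ for $\nu_a'$, and $F_w\le F_w^\partial$ inside $B_0$ for $\nu_a''$.

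We also have $\int_{B_0^c}q\preceq L^A/P$, and $\|F_w1_{|x|>C\sqrt L}\|_2\le1/P$ for large $C$. Together with equation B.13, these bounds show that

$$\Big\|\int F_w\,d\nu_a'-\pi_a\sqrt q\Big\|_2\preceq L^{A/2}e^{-L}.$$

Thus lemma 1 applies to $\nu_a'$. The contribution of $\nu_a'$ on $I$ is within $e^{-L-\sqrt L}$ of $E_{L+L^{5/6}}$.

The rest of $\nu_a$ consists of $\nu_a'$ on $O$, together with $\nu_a''$. Since $\max F_w=C\|F_w\|_2$, it is a measure $\mu$ with

$$\int\max_{B_0}F_w\,d|\mu|\le e^{C\sqrt L-L}.\tag{B.17}$$

Each coordinate of $\sqrt q\,\zeta_a$ also has the form $\int F_w\,d\mu$, for a signed measure satisfying equation B.17. This follows from equation B.16 and

$$\int\delta(v)F_w\,d\nu\le\sqrt{q\bar\rho\kappa}\preceq e^{-L}\quad\text{on }B_0.$$

By lemma 2, every such integral is within $e^{-L-\sqrt L}$ of $U$ in $L^2(B_0)$.

Let $V$ be spanned by two families, with $a$ and $i$ ranging over all their values:

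- the functions $1_Bq^{-1/2}Fg_a$, with $F\in E_{L+L^{5/6}}+U+\mathbb R\sqrt q$;
- the functions $1_Bq^{-1/2}F\,(y-v_a)_i\,g_a$, with $F\in U$.

Since $\dim U=o(N)$, equations B.11 and B.12 prove equation B.15.

### B.6 The Likelihood on the Core

By equation B.14, $P\langle u^4\rangle\preceq L^{-cA}$. Apply equation B.2 to $u^2$, with $t=1$, on the net of $\mathcal M_0$ from section B.2. If $A$ is large, then outside a negligible event,

$$\sum_iu(z_i)^2\ge P\|u\|^2-2\quad\text{on }\mathcal M_0.$$

Expanding the logarithm and using equation B.14 again gives

$$\ell_B\le\sqrt P\,\mathbb Gu-\tfrac P2\|u\|^2+C.$$

Let $V^+=V+1_BU^++\mathbb R1_B$. It has dimension $O(L^d)$ and approximates $u$ uniformly within $P^{-2}$. By Markov's inequality, $\|Z_{V^+}\|\preceq1$ outside a negligible event. Writing $Z=Z_V$, we have

$$|\mathbb Gu-\langle Zu\rangle|\le\|Z_{V^+}\|\{\operatorname{dist}(u,V)+P^{-2}\}+2P^{-3/2}.$$

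By equation B.15, this is at most $P^{-1/2}$ for large $A$. We now fix $A$ large enough for all the preceding estimates, and so that $L^2\kappa=o(1)$ on $B_0$. Then

$$\ell_B\le\tfrac12\|Z\|^2-\tfrac12\|\sqrt Pu-Z\|^2+C.\tag{B.18}$$

### B.7 The Likelihood on the Shell

On $S$ we have $L^{-3d-4}\le Pq<L^A$ and $G\le L^C$. Consequently $|y|\le C\sqrt{\log L}$ there, and $P\langle1_S\rangle\le L^C$. By equation B.10, both $\bar\rho$ and $\rho\le G\bar\rho$ are at most $L^C$ on $S$.

We first show that $\rho\ge c$ on $S$. Put

$$\rho_a(x)=\int_{|v-v_a|\le1/L}f_w(x)\,d\nu.$$

It differs from $\pi_a+u_a$ by at most $L^2\kappa$, so it lies in $[\pi_a/2,2\pi_a]$ on $B_0$.

For $(x,y)\in S$, let $x_1$ be the point of $\partial B_0$ on the segment from $0$ to $x$. Then $|x-x_1|=O(\log L/\sqrt L)$ and $2x_1-x\in B_0$. The function $\log\rho_a+|x|^2/2$ is convex, because mixtures preserve log-convexity. Hence

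$$\log\rho_a(x)\ge2\log\rho_a(x_1)-\log\rho_a(2x_1-x)-|x-x_1|^2\ge-C.$$

On $S$ we have $g_v\ge g_a/2$ whenever $|v-v_a|\le1/L$. Therefore $\rho\ge\frac12\sum_a\rho_ag_a\ge c$.

Next, cover the $x$-projection of $S$ by $O(L^{m-1}\log L)$ balls of radius $L^{-1/2}$, with centers $x_0$ in that projection. On one such ball,

$$\rho(x,y)=\frac{\phi(x)q(x_0)}{\phi(x_0)q(x)}\,\phi(y)G(y)\int e^{(x-x_0)\cdot w+y\cdot v}\,e^{-|v|^2/2}f_w(x_0)\,d\nu.$$

The prefactor and $\int f_w(x_0)\,d\nu$ are at most $L^C$. To reach an accuracy $\tau$ equal to any prescribed power of $1/L$, we may discard $|v|>C\sqrt{\log L}$ and expand the first exponential to degree $O(\log L)$.

Since $c\le\rho\le L^C$, the functions $\log\rho$ have a $\tau$-net on $S$ with

$$n_0=O(L^{m-1}(\log L)^{d+2})=o(N).$$

Outside a negligible event, at most $L^C$ samples lie in $S$. Apply equation B.3 with $t=(2d+4)\log L$ and a sufficiently small $\tau$. Outside a negligible event,

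$$\ell_S\le-P\langle(\sqrt\rho-1)^21_S\rangle+o(N)\quad\text{on }\mathcal M_0.\tag{B.19}$$

### B.8 Matching the Bounds

Define the nonnegative quantity

$$J=P\Delta+P\langle\rho1_{T^c}\rangle+P\langle(\sqrt\rho-1)^21_S\rangle.$$

If all samples lie in $T$, then $\ell=\ell_B+\ell_S-P\Delta-P\langle(\rho-1)1_{T^c}\rangle$. By equations B.7, B.18, and B.19, there is an event $\mathcal E$ with negligible complement on which $\hat\nu\in\mathcal M_0$ and

$$\ell+\tfrac12\|\sqrt Pu-Z\|^2+J\le\tfrac12\|Z\|^2+o(N)\quad\text{at }\hat\nu.$$

We know that $\mathbb E\|Z\|^2\le KN+o(N)$. Comparison with the lower bound B.9 gives

$$\mathbb E[\ell;\mathcal E]=\frac{KN}2+o(N),\qquad\mathbb E[\|Z\|^2;\mathcal E]=KN+o(N),$$

$$\mathbb E[\|\sqrt Pu-Z\|^2+J;\mathcal E]=o(N).$$

By the triangle inequality, $\mathbb E[P\|u\|^2;\mathcal E]=KN+o(N)$.

It remains to evaluate $\mathcal R$ from equation B.1, whose integrand $\rho-1-\log\rho$ is nonnegative.

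- On $B$, it is $u^2/2+O(|u|^3)$, and equation B.14 controls the cubic term.
- On $S$, it is at most $C(\sqrt\rho-1)^2$, because $\rho\ge c$.
- On $T^c$, it is at most $\rho+C(L+|z|^2)$. Equation B.7 and the choice of $\Omega$ give $P\langle(L+|z|^2)1_{T^c}\rangle=O(1)$.

The same division applies to $H$. On $\mathcal E$ we obtain

$$P\mathcal R=\tfrac P2\|u\|^2+O(J+1),\qquad PH=\tfrac P4\|u\|^2+O(J+1).$$

Taking means and restoring the negligible event completes the proof. ∎

## Appendix C: Proof of Proposition 3

We return to the original coordinates. In both parts it suffices to check the assumption and find $K$.

*Part 1.* For symmetric $p_0$, the function $D(v)$ is proportional to $e^{-\beta v^2}\cosh(2\beta v)$. If $\beta<1/2$, its only maximum is at 0. If $\beta>1/2$, its maxima are at $\pm v_*$, where $v_*=\tanh(2\beta v_*)>0$. All these maxima are nondegenerate.

Put equal weights on the maxima. Symmetry and $\sum_a\pi_aD(v_a)=1$ show that the maximum value is 1. The kernels at $\pm v_*$ are linearly independent on $\{-1,1\}$. Thus $K=1$ at $\beta_-$ and $K=2$ at $\beta_+$. Since $N$ is strictly increasing in $\beta$, the limit exceeds 2.

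*Part 2.* Fix an integer $M\ge1$ and a number

$$0<\sigma<\min\Big\{\epsilon,\frac1{(1+\epsilon)M^2}\Big\}.$$

For large $t$, let $r$ put mass $e^{-(1+\sigma)t^2}$ at $t$, mass $e^{-(1+2\sigma)t^2}$ at each point $y_j=(1+j\sigma)t$ for $1\le j\le M$, and the remaining mass at 0. In this part we omit the normalizing constant of the kernels, and $o(1)$ refers to $t\to\infty$.

Let $\beta\in\{1,1+\epsilon\}$. An optimal mixture $p_0$ exists, satisfies $D\le1$, and has its centers in $\{D=1\}$ (Lindsay, 1983). Here

$$D(v)=\sum_yc_ye^{-\beta(v-y)^2},\qquad c_y=\frac{r(y)}{p_0(y)}\le D(y)\le1.$$

Among the points $v$ whose nearest support point is $y$, the function $D$ differs from its $y$th term by $o(1)$, and so do its first two derivatives. There is therefore at most one solution of $D=1$ among them. If it exists, it lies within $o(1)$ of $y$, has $D''<0$, and requires $c_y\ge1/2$. This gives three rules:

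- (a) $p_0(y)\ge r(y)$.
- (b) If $p_0(y)>2r(y)$, then $D<1$ near $y$, and there is no center there.
- (c) A center near $y$ has weight at most $3r(y)$.

By rule c, there is a center near 0 with weight $1-o(1)$.

Let $\beta=1$. This center gives $p_0(t)\ge e^{-(1+o(1))t^2}$, so rule b applies at $t$. It contributes only $o(r(y_j))$ to $p_0(y_j)$, because $(1+\sigma)^2>1+2\sigma$. By rule c, centers near the other points $y_i$ also contribute $o(r(y_j))$. Rule a therefore forces a center near each $y_j$, and $K=M+1$.

Let $\beta=1+\epsilon$. The centers near 0 and near the $y_j$ now contribute $o(r(t))$ to $p_0(t)$. By rule a, there is a center near $t$ with weight at least $r(t)/2$. It gives

$$p_0(y_j)\ge\exp\{-(1+\sigma+(1+\epsilon)M^2\sigma^2+o(1))t^2\}>2r(y_j).$$

Rule b applies at every $y_j$, and $K=2$.

At both temperatures, the centers are exactly the solutions of $D=1$, and they are nondegenerate maxima. The matrix of kernel values at the corresponding support points tends to the identity. The assumption therefore holds for a fixed large $t$, and proposition 1 gives

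$$\lim_{P\to\infty}\frac{b_P(1+\epsilon)}{b_P(1)}=\frac2{M+1}\cdot\frac{\operatorname{arcosh}2}{\operatorname{arcosh}\{(2+2\epsilon)/(1+2\epsilon)\}}.$$

This is less than $\epsilon$ when $M$ is large. ∎
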